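\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\hel}{hel}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gap}{gap}
\allowdisplaybreaks

\title{\bfseries Dueling RL at the Minimax Rate:\\ Non-linearity and Dimension Do Not Multiply}
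\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning from pairwise trajectory preferences in the model of Pacchiano, Saha and Lee. Preferences follow a logistic model whose score is a non-Markovian linear function of $d$ trajectory features. Existing regret bounds multiply the dimension by a power of the non-linearity constant $\kappa$, which is exponential in the range of the scores. We show that these two costs add. With known transitions our algorithm has regret $\tO(\sqrt{\kappa T}+d\sqrt T)$. With unknown transitions on $S$ states, $A$ actions and horizon $H$, the regret is $\tO(\sqrt{\kappa T}+d\sqrt T+\sqrt{SA\min\{S,H\}T}+S^2A)$. In both bounds $\kappa$ can be replaced by a quantity that measures only the score fluctuations within each played policy, and that equals $4$ in deterministic MDPs. We prove lower bounds matching all three $\sqrt T$ terms, up to factors polylogarithmic in $\kappa,S,A,H,T$, when $d\le H\log_2A$ and $H\ge2\log_2A+2$. The additive rate relies on the two rollouts being independent: it is unattainable when they share a random initial state.
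\end{abstract}

\section{Introduction}

In preference-based reinforcement learning (PbRL) an agent is never shown a reward. It produces two trajectories and is told which one is preferred. \citet{psl} gave a regret formulation of this problem with non-Markovian scores. Their main theorem (Theorem 2 there\footnote{Their abstract quotes a different expression, which suppresses $\kappa$. We compare with the theorem.}) bounds the regret in an unknown tabular MDP by
\begin{equation}\label{eq:old}
\tO\big(\kappa d\sqrt T+H^2\sqrt{SAdT}+H^{3/2}S\sqrt{AdT}\big).
\end{equation}
They left the optimal rate open.

The expensive parameter in \eqref{eq:old} is $\kappa$, the inverse of the smallest slope of the sigmoid. A duel between trajectories of very different quality has an almost certain outcome, and may carry only about $1/\kappa$ units of information. Sharper confidence sets have since lowered the factor $\kappa$ to $\sqrt\kappa$, which suggests that the right preference term is $d\sqrt{\kappa T}$. In dueling bandits the learner does better by comparing arms of similar quality. In an MDP that option is missing, because two rollouts of the same optimal policy can have very different scores. We show that a cost of about $\sqrt{\kappa T}$ is indeed unavoidable, but that it need not be multiplied by any power of $d$.

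\textbf{Problem Setup (informal).} In each of $T$ rounds the learner runs two history-dependent policies independently for $H$ steps. The first trajectory wins with probability $\sigma(f(\tau^1)-f(\tau^2))$, where $f$ is an unknown linear function of known features in $\R^d$. Both policies are charged regret against the policy with the largest expected score.

The additive rate comes from the following observation. The scores fit into $O(\log\kappa)$ \emph{levels} of unit length. Duels inside a level are informative, so the $d$-dimensional part of the problem can be learned from them without paying for $\kappa$. A level of probability $p$ appears on both sides of a duel only with probability $p^2$. This inflates its estimation error by $1/p$, but the level also enters the expected score only with weight $p$. The uninformative duels are then needed only for the offsets between levels, and there are few of these. The levels are unknown, and our algorithm never estimates them.

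Our contributions are the following.
\begin{enumerate}
\item For known transitions we obtain regret $\tO(\sqrt{\bar\kappa T}+d\sqrt T)$, with no lower-order term (Sec.~\ref{sec:known}). Here $\bar\kappa\in[4,\kappa]$ is the average non-linearity that the played policies meet when they duel against themselves.
\item For unknown transitions we obtain $\tO(\sqrt{\bar\kappa T}+d\sqrt T+\sqrt{SA\min\{S,H\}T}+S^2A)$ (Sec.~\ref{sec:unknown}).
\item We prove lower bounds that match the three $\sqrt T$ terms in the worst case. We also show that a product of $\kappa$ and $d$ becomes necessary if the two rollouts share their initial state (Sec.~\ref{sec:lower}).
\end{enumerate}

\textbf{Related Work.} Regret guarantees for PbRL begin with \citet{novoseller} and \citet{psl}. Function approximation is treated by \citet{chen22,wang23,zhan,mao}. Among bounds for the logistic link with explicit dependence on $\kappa$, \citet{wusun} obtain $\tO(d^3\sqrt{\kappa T})$ in linear MDPs, up to horizon factors. \citet{schlag} obtain $\tO(\sqrt{\kappa d^3T})$ for additive features, given an RL oracle. The latter use the confidence sets of \citet{lee24}. Standard optimism over those sets gives $d\sqrt{\kappa T}$, which we regard as the benchmark for known transitions. Unlike ours, the algorithms of \citet{wusun} and \citet{schlag} are computationally efficient or oracle efficient.

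For non-Markovian rewards, \citet{chatterji} handle unknown transitions by a union bound over histories. \citet{kausik} separate the transition cost from the complexity of the reward class and obtain a transition term $\tO(S\sqrt{HAT})$. Our transition analysis is assembled from known tools: that union bound, the variance decomposition of \citet{azar}, and a Bernstein constraint on each candidate model's own value function, as in \citet{zhangji}. The main novelty of this paper is in the preference term.

In logistic bandits $\kappa$ can be moved to a lower-order term \citep{faury}. The same is true in dueling bandits \citep{di}, where recent bounds are $\tO(d\sqrt T+\kappa d^3)$ \citep{benyahmed} and $\tO(d\sqrt T+\kappa^2d^2)$ \citep{zhang26}. \citet{chen25} avoid exponential sample complexity in single-step RLHF by repeatedly improving the comparator. In all of these works the learner selects the very objects that are evaluated. Theorem~\ref{thm:lower} shows that their conclusions cannot extend to stochastic MDPs.

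Several of our ingredients have precedents. Comparisons of similar items are known to drive Bradley--Terry estimation \citep{bong}. Opponents drawn from past plays appear in \citet{ailon}. The previous iterate serves as opponent in \citet{wusun}, and as the baseline for optimism in \citet{xu24}. The tests in Sec.~\ref{sec:mle} resemble multicalibration constraints \citep{hebert}.

\section{Problem Setup}\label{sec:setup}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and $[x]_K$ is the projection of $x$ onto $[-K,K]$. The sigmoid is $\sigma(x)=(1+e^{-x})^{-1}$, so that $1/\sigma'(x)=2+e^x+e^{-x}$.

\textbf{RL Model.} There are $S$ states, $A$ actions, a transition kernel $\PP(\cdot\mid s,a)$, a horizon $H$ and a known initial distribution $\rho$. A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H)$. Its prefix ending with $a_h$ is $\tau_h$, and $\tau_0$ is empty. Policies may depend on the whole history of the episode.

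\textbf{Preference modeling.} A known map $\phi$ sends trajectories to $\R^d$, and $\phi(\pi)=\E_{\tau\sim\pi}\phi(\tau)$. Let $f_w(\tau)=\ip{w}{\phi(\tau)}$. The score is $f=f_{w^*}$ for an unknown $w^*$. In round $t$ the learner picks $\pi_t^1,\pi_t^2$ and observes independent rollouts $\tau_t^1\sim\pi_t^1$ and $\tau_t^2\sim\pi_t^2$. It then observes $o_t\sim\mathrm{Bernoulli}(\sigma(x_t))$, where
\[
z_t=\phi(\tau_t^1)-\phi(\tau_t^2),\qquad x_t=\ip{w^*}{z_t}.
\]

\begin{assumption}[Boundedness]
For known $W$ and $B$, we have $\|w^*\|\le W$ and $\|\phi(\tau)\|\le B$ for all $\tau$. We put $M=WB$ and assume $M\ge1$, enlarging $W$ if needed.
\end{assumption}

\begin{definition}[Non-linearity]
The worst-case non-linearity is $\kappa=1/\sigma'(2M)$.\footnote{\citet{psl} write the supremum of $1/\sigma'$ over covariates of norm at most $B$, whereas $z_t$ can have norm $2B$. Their constant, read literally, is $\kappa_0=1/\sigma'(M)\ge\sqrt\kappa$. In those terms we replace $\kappa_0d\sqrt T$ by $(\kappa_0+d)\sqrt T$.} The non-linearity of a policy is
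\[
\kappa(\pi)=\E\big[1/\sigma'(f(\tau)-f(\tau'))\big]\in[4,\kappa],\qquad \tau,\tau'\sim\pi\text{ independent}.
\]
\end{definition}

\textbf{Objective.} Let $J(\pi)=\E_{\tau\sim\pi}f(\tau)$ and $J^*=\max_\pi J(\pi)$. The number of rounds $T$ is known, and the regret is
\[
R_T=\sum_{t=1}^T\Big(J^*-\frac{J(\pi_t^1)+J(\pi_t^2)}2\Big).
\]

\textbf{Logarithmic factors.} Fix $\delta\in(0,1]$ and let $\iota=\log(\kappa SAHT/\delta)$. We write $a\lesssim b$, or $a=\tO(b)$, if $a\le C\iota^Cb$ for an absolute constant $C$. Since $2M\le\log\kappa$, \emph{this notation hides powers of $M$}. We often use that $a\lesssim b+\sqrt{ac}$ implies $a\lesssim b+c$.

\section{Preference-Based Learning with Known Model}\label{sec:known}

In this section $\PP$ is known. We first build the confidence sets, and then give the algorithm and outline its analysis.

\subsection{Maximum Likelihood Estimation and Anchored Tests}\label{sec:mle}

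Let $\psi(x)=\log(1+e^x)$. The log-loss of a logit $x$ in round $u$ is $\ell_u(x)=\psi(x)-o_ux$. We measure the distance between logits by
\[
D(x,y)=\frac{\psi(x)+\psi(y)}2-\psi\Big(\frac{x+y}2\Big),
\]
the Bhattacharyya distance between the corresponding Bernoulli laws.

We maintain nested compact sets $\cC_t$, starting from $\cC_1=\{w:\|w\|\le W\}$, together with their widths
\[
\omega_t(z)=\max_{w,w'\in\cC_t}\ip{w-w'}{z},\qquad \omega_t(\tau,\tau')=\omega_t(\phi(\tau)-\phi(\tau'))\le4M .
\]
Each $\omega_t$ is a seminorm on $\R^d$, and $\omega_{t+1}\le\omega_t$.

A \emph{radius} is a number $\epsilon=2^{-k}$ with $k\in\{0,\dots,\lceil\log_2T\rceil\}$. A \emph{shift} is a multiple $\eta$ of $1/T$ in $[-4M,4M]$. For an \emph{anchor} round $m<t$ and a radius $\epsilon$, let
\[
G_t(m,\epsilon)=\{u:\ m\le u<t,\ \omega_u(z_u-z_m)\le\epsilon\}.
\]
These are the duels on which, before the label was seen, every surviving parameter was known to make nearly the same error as on duel $m$. For $t\ge2$, the set $\cC_t$ consists of the $w\in\cC_{t-1}$ that satisfy
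\begin{align}
\sum_{u<t}\ell_u(\ip w{z_u})-\min_{v\in\cC_1}\sum_{u<t}\ell_u(\ip v{z_u})&\le5d\iota,\label{eq:global}\\
\sum_{u\in G_t(m,\epsilon)}\big[\ell_u(\ip w{z_u})-\ell_u(\ip w{z_u}-\eta)\big]&\le6\iota\quad\text{for all $m<t$, radii $\epsilon$ and shifts $\eta$}.\label{eq:anchor}
\end{align}
If no $w$ qualifies, we keep $\cC_t=\cC_{t-1}$. Condition \eqref{eq:global} is the usual likelihood test. The \emph{anchored tests} \eqref{eq:anchor} are one-dimensional and few in number, so their threshold is free of $d$.

\begin{lemma}\label{lem:conf}
With probability at least $1-2\delta$, for every $t\le T$ we have $w^*\in\cC_t$, and every $w\in\cC_t$ satisfies:
\begin{enumerate}
\item[(i)] $\sum_{u<t}D(x_u,\ip w{z_u})\le5d\iota$.
\item[(ii)] Let $m<t$, let $\epsilon$ be a radius and let $\eta$ be a shift. If $\eta$ lies between $0$ and $\ip{w-w^*}{z_u}$ for every $u\in G_t(m,\epsilon)$, then $\sum_{u\in G_t(m,\epsilon)}D(x_u,x_u+\eta)\le6\iota$.
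\end{enumerate}
\end{lemma}

\subsection{Algorithm and Analysis}

Algorithm~\ref{alg:known} chooses a policy $\pi_t$ optimistically, measuring scores relative to the previous trajectory. It then draws one of three kinds of opponent.

\begin{algorithm}[H]
\caption{Anchored self-play (known model)}\label{alg:known}
\begin{algorithmic}[1]
\STATE Let $\tau_0^1$ be an arbitrary trajectory.
\FOR{$t=1,\dots,T$}
\STATE Compute $\cC_t$ from \eqref{eq:global} and \eqref{eq:anchor}.
\STATE Let $(w_t,\pi_t)$ maximize $\ip{w}{\phi(\pi)-\phi(\tau^1_{t-1})}$ over $w\in\cC_t$ and deterministic $\pi$.\label{line:opt}
\STATE Set $\pi_t^1=\pi_t$. Choose $\pi_t^2$ by one of these rules, each with probability $1/3$:\\
\quad\emph{self:} $\pi_t^2=\pi_t$;\\
\quad\emph{previous:} $\pi_t^2=\pi_{t-1}$, where $\pi_0=\pi_1$;\\
\quad\emph{archive:} $\pi_t^2=\pi_u$ with $u$ uniform on $[t]$.\label{line:opp}
\STATE Run both policies and observe $\tau_t^1,\tau_t^2,o_t$.
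\ENDFOR
\end{algorithmic}
\end{algorithm}

Throughout the paper, $\bar\kappa=\frac1T\sum_{t=1}^T\kappa(\pi_t)$. It always satisfies $\bar\kappa\le\kappa$.

\begin{theorem}\label{thm:known}
With probability at least $1-9\delta$, Algorithm~\ref{alg:known} satisfies
\[
R_T\lesssim\sqrt{\bar\kappa T}+d\sqrt T .
\]
\end{theorem}

\begin{rem}
In the worst case this improves on $d\sqrt{\kappa T}$ by a factor $\min\{d,\sqrt\kappa\}$, up to logarithms. If $\rho$ and $\PP$ are deterministic, then $\bar\kappa=4$ and no term of the bound is exponential in $M$. This case includes linear dueling bandits with a fixed finite arm set.
\end{rem}

\subsection{Regret Analysis: Proof Sketch of Thm.~\ref{thm:known}}

Complete proofs are in Appendix~\ref{app:known}. To reuse them later, we allow line~\ref{line:opt} to be replaced by any rule that determines $w_t\in\cC_t$ and $\pi_t$ from the first $t-1$ rounds. Lemmas~\ref{lem:conf}--\ref{lem:regret} hold for every such rule.

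Let $\mu_t$ be the true trajectory law of $\pi_t$, and let $\nu_t=\frac1t\sum_{u=1}^t\mu_u$. Split $[-M,M]$ into $L=\lceil2M\rceil$ intervals of length at most one. Their preimages under $f$ are the \emph{levels} $\Gamma_1,\dots,\Gamma_L$. Put $n_t(j)=t\,\nu_t(\Gamma_j)$, and for $\tau\in\Gamma_j$ define
\[
e_t(\tau)=\begin{cases}\E_{\tau'\sim\nu_t(\cdot\mid\Gamma_j)}\,\omega_t(\tau,\tau')&\text{if }n_t(j)\ge1,\\ 4M&\text{otherwise},\end{cases}
\qquad E_t=e_t(\tau_t^1)+e_t(\tau_t^2).
\]
Thus $e_t(\tau)$ is the uncertainty about the score of $\tau$ relative to its own level. The archive duels control it without a factor of $\kappa$.

\begin{lemma}\label{lem:level}
With probability at least $1-4\delta$, the event of Lemma~\ref{lem:conf} holds and $\sum_tE_t\lesssim d\sqrt T$.
\end{lemma}

Consequently most duels fall into the groups of a polylogarithmic number of anchors. This lets us split the error on each duel into a part free of $\kappa$ and a part free of $d$.

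\begin{lemma}[Error splitting]\label{lem:split}
On the event of Lemma~\ref{lem:level} there are numbers $\alpha_t\ge0$ and $r_t\ge T^{-1/2}$ with
\[
\sum_t\alpha_t\lesssim d\sqrt T,\qquad\sum_tr_t^2\lesssim1,
\]
such that the following holds. For every $t$ and $w\in\cC_t$, some $y$ between $x_t$ and $\ip w{z_t}$ satisfies
\[
|\ip w{z_t}-y|\le\alpha_t\qquad\text{and}\qquad D(x_t,y)\le r_t^2 .
\]
\end{lemma}

Passing from $D$ to a difference of logits costs about $\sqrt\kappa$, and only $r_t$ pays this cost. The self and previous duels then turn Lemma~\ref{lem:split} into a regret bound. Define
\begin{gather*}
\Delta_t=J^*-J(\pi_t),\qquad\bar\omega_t=\E_{\tau,\tau'\sim\mu_t}\,\omega_t(\tau,\tau'),\qquad\Psi=\sqrt{\bar\kappa T}+d\sqrt T,\\
\err_t=\big(J^*-f(\tau^1_{t-1})-\ip{w_t}{\phi(\pi_t)-\phi(\tau_{t-1}^1)}\big)_+ .
\end{gather*}
The last quantity is the amount by which optimism fails in round $t$.

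\begin{lemma}\label{lem:regret}
With probability at least $1-9\delta$, the event of Lemma~\ref{lem:level} holds, $\sum_t\bar\omega_t\lesssim\Psi$, and $R_T\lesssim\Psi+\sum_t\err_t$.
\end{lemma}

In Algorithm~\ref{alg:known}, $w^*\in\cC_t$ implies $\err_t=0$. Theorem~\ref{thm:known} follows.

\section{Unknown Model: Algorithm and Analysis}\label{sec:unknown}

\textbf{Algorithm description.} We now apply optimism to pairs $\theta=(w,P)$, where $P$ is a transition kernel. Optimal values on histories are defined by $Q_\theta(\tau_H)=f_w(\tau)$ and
\[
V_\theta(\tau_h,s)=\max_aQ_\theta(\tau_h,s,a)\ \ (0\le h<H),\qquad Q_\theta(\tau_h)=\ip{P(\cdot\mid s_h,a_h)}{V_\theta(\tau_h,\cdot)}\ \ (1\le h<H).
\]
Let $J_\theta=\ip\rho{V_\theta(\tau_0,\cdot)}$. All these values lie in $[-M,M]$.

Let $N_t(s,a)$ count the transitions out of $(s,a)$ in $\tau_1^1,\dots,\tau^1_{t-1}$, and let $\widehat\PP_t$ be the corresponding empirical kernel. Write $\hel^2(p,q)=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$. The set $\Theta_t$ contains the pairs $\theta=(w,P)$ with $w\in\cC_t$ that pass the following tests. For every $(s,a)$ with $N=N_t(s,a)\ge1$, writing $p=P(\cdot\mid s,a)$ and $\hat p=\widehat\PP_t(\cdot\mid s,a)$,
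\begin{align}
\hel^2(p,\hat p)&\le2S\iota/N,\label{eq:hel}\\
|\ip{p-\hat p}v|&\le\sqrt{2H\iota\Var_p(v)/N}+2MH\iota/N.\label{eq:bern}
\end{align}
Condition \eqref{eq:bern} is required for $v=V_\theta(\tau_h,\cdot)$, for every prefix $\tau_h$ with $1\le h<H$ that ends in $(s,a)$.

\begin{algorithm}[H]
\caption{Anchored self-play (unknown model)}\label{alg:unknown}
\begin{algorithmic}[1]
\STATE Let $\tau_0^1$ be an arbitrary trajectory.
\FOR{$t=1,\dots,T$}
\STATE Compute $\cC_t$ and $\Theta_t$. If $\Theta_t$ is empty, ignore \eqref{eq:hel} and \eqref{eq:bern} in this round.
\STATE Let $\theta_t=(w_t,P_t)$ maximize $J_\theta-f_w(\tau_{t-1}^1)$ over $\Theta_t$. Let $\pi_t$ be deterministic and greedy for $Q_{\theta_t}$.
\STATE Choose $\pi_t^1,\pi_t^2$ as in line~\ref{line:opp} of Algorithm~\ref{alg:known}, and observe $\tau_t^1,\tau_t^2,o_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Instantaneous Regret}

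By Lemma~\ref{lem:regret} it is enough to bound $\err_t$. We first check that the true model $\theta^*=(w^*,\PP)$ survives.

\begin{lemma}\label{lem:truth}
With probability at least $1-2\delta$, $\theta^*$ satisfies \eqref{eq:hel} and \eqref{eq:bern} in every round.
\end{lemma}

We measure how much $\pi_t$ relies on rarely observed transitions by
\[
\chi_t=\E_{\tau\sim\mu_t}\min\Big\{1,\sum_{h=1}^{H-1}\frac1{\max\{1,N_t(s_h,a_h)\}}\Big\}.
\]

\begin{lemma}\label{lem:model}
If $\theta^*\in\Theta_t$, then
$\err_t\lesssim\sqrt{\min\{S,H\}\chi_t}+S\chi_t+\sqrt{S\chi_t(\bar\omega_t+\Delta_t)}$.
\end{lemma}

A counting argument gives $\sum_t\chi_t\lesssim SA$, and this yields our main result. The proofs are in Appendix~\ref{app:unknown}.

\begin{theorem}\label{thm:unknown}
With probability at least $1-12\delta$, Algorithm~\ref{alg:unknown} satisfies
\[
R_T\lesssim\sqrt{\bar\kappa T}+d\sqrt T+\sqrt{SA\min\{S,H\}\,T}+S^2A .
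\]
\end{theorem}

Since $R_T\le2MT$ and $\min\{T,S^2A\}\le S\sqrt{AT}$, the theorem implies $R_T\lesssim(\sqrt\kappa+d+S\sqrt A)\sqrt T$ for every $T$. It therefore improves on \eqref{eq:old} without any lower bound on $T$.

\section{Lower Bounds}\label{sec:lower}

Let $\mathfrak R_T$ be the minimax expected regret over all instances with given $S,A,H,d,W,B$. The learner is told $\phi$ and $\rho$. The two theorems of this section are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
The following bounds hold, the first two even when $\PP$ is known.
\begin{enumerate}
\item[(a)] If $d\ge3$ and $S,A,H\ge2$, then $\mathfrak R_T\ge\frac1{160M}\min\{T,\sqrt{\kappa T}\}$.
\item[(b)] If $d\le H\log_2A$, then $\mathfrak R_T\ge\frac14\min\{T,d\sqrt T\}$.
\item[(c)] If $S,A\ge4$ and $H\ge2\log_2A+2$, then $\mathfrak R_T\ge\frac M{128}\min\{T,\sqrt{SA\min\{S,H\}T}\}$.
\end{enumerate}
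\end{theorem}

Part (b) is the standard hypercube bound, known for dueling bandits \citep{li24}. We include it for completeness.

\begin{corollary}
Suppose the conditions of (a)--(c) hold, and that $S\le H$ or $T\ge S^3A/H$. Then, up to powers of $\log(\kappa SAHT)$,
\[
\mathfrak R_T\asymp\min\Big\{T,\ \sqrt{\big(\kappa+d^2+SA\min\{S,H\}\big)T}\Big\}.
\]
With known transitions, under the conditions of (a) and (b), the rate is $\min\{T,\sqrt{(\kappa+d^2)T}\}$ for every $T$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:lower} with Theorems~\ref{thm:known} and \ref{thm:unknown} at $\delta=1/T$, and use $R_T\le2MT$. In both stated cases, $\min\{T,S^2A\}\le\sqrt{SA\min\{S,H\}T}$.
\end{proof}

One might expect that starting both rollouts from the same state, as is done with prompts for language models, can only help. In fact it can make the problem harder, because each initial state then has its own offsets.

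\begin{theorem}\label{thm:shared}
Let $d\ge3$, $S,A,H\ge2$ and $n=\min\{d-2,S\}$. Suppose that in each round both rollouts start from one common draw $s_1\sim\rho$. Then for $T\ge\kappa n^2$ the minimax expected regret is at least $\frac1{160M}\sqrt{\kappa nT}$, even when $\PP$ is known.
\end{theorem}

\section{Discussions and Future Scopes}

In dueling RL the non-linearity of the link, the dimension of the score and the unknown dynamics contribute separately to the regret, and each contribution is necessary. Several questions remain. Our algorithms, like those of \citet{psl}, are not computationally efficient. We have not determined the optimal powers of $M=\Theta(\log\kappa)$. We also do not claim optimality outside the conditions of the corollary, in particular when $d>H\log_2A$ or when the term $S^2A$ dominates. Finally, linearity enters the upper bounds only through a covering number and the elliptical potential lemma, so general score classes are a natural next step.

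\appendix

\section{Appendix for Section~\ref{sec:known}}\label{app:known}

We write $\E_t$ for expectation given the first $t-1$ rounds. Under it, $(\tau_t^1,\tau_t^2)$ has law $\mu_t\otimes\frac13(\mu_t+\mu_{t-1}+\nu_t)$, where $\mu_0=\mu_1$. Lemmas~\ref{lem:D}--\ref{lem:var} are in Appendix~\ref{app:misc}. Each use of Lemma~\ref{lem:sums} costs probability $\delta$.

\subsection{Proof of Lemma~\ref{lem:conf}}

Take a $1/(2BT)$-net of $\cC_1$ with at most $(1+4MT)^d$ points. Apply Lemma~\ref{lem:lik} to $y_u=\ip v{z_u}$ for each net point $v$. Replacing $w$ by its nearest net point changes each logit by at most $1/T$, and both $\ell_u$ and $2D(x_u,\cdot)$ are $1$-Lipschitz. Also $2d\log(1+4MT)+2\log(1/\delta)+2\le5d\iota$. Hence, with probability at least $1-\delta$, for all $t\le T$ and $w\in\cC_1$,
\begin{equation}\label{eq:A1}
\sum_{u<t}\big[\ell_u(\ip w{z_u})-\ell_u(x_u)\big]\ge2\sum_{u<t}D(x_u,\ip w{z_u})-5d\iota .
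\end{equation}
Next apply Lemma~\ref{lem:lik} to $y_u=x_u+\eta\ind\{u\ge m,\ \omega_u(z_u-z_m)\le\epsilon\}$, which is determined before $o_u$ is drawn. There are at most $9MT^3$ triples $(m,\epsilon,\eta)$, and $2\log(9MT^3/\delta)\le6\iota$. So with probability at least $1-\delta$, for all triples and all $t$,
\begin{equation}\label{eq:A2}
\sum_{u\in G_t(m,\epsilon)}\big[\ell_u(x_u+\eta)-\ell_u(x_u)\big]\ge2\sum_{u\in G_t(m,\epsilon)}D(x_u,x_u+\eta)-6\iota .
\end{equation}

Assume both events. Since $D\ge0$ and the set of shifts is symmetric, $w^*$ passes \eqref{eq:global} and \eqref{eq:anchor} in every round. Thus $w^*\in\cC_t$, and every $w\in\cC_t$ passes the tests of round $t$. By \eqref{eq:global}, the left side of \eqref{eq:A1} is at most $5d\iota$. This gives (i).

For (ii), convexity makes $y\mapsto\ell_u(y)-\ell_u(y-\eta)$ nondecreasing if $\eta\ge0$ and nonincreasing if $\eta\le0$. In either case the hypothesis gives, for $u\in G_t(m,\epsilon)$,
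\[
\ell_u(x_u+\eta)-\ell_u(x_u)\le\ell_u(\ip w{z_u})-\ell_u(\ip w{z_u}-\eta).
\]
By \eqref{eq:anchor}, the left side of \eqref{eq:A2} is then at most $6\iota$. This gives (ii).\qed

\subsection{Proof of Lemma~\ref{lem:level}}

\textbf{Duels inside a level.} Work on the event of Lemma~\ref{lem:conf}. Let $\mathcal N=\{t:|x_t|\le1\}$ and $\mathbf V_t=W^{-2}\mathbf I+\sum_{u\in\mathcal N,\,u<t}z_uz_u^\top$. For $w\in\cC_t$ we have $|\ip{w-w^*}{z_u}|\le4M$. Lemmas~\ref{lem:conf}(i) and \ref{lem:D}(ii) therefore give
\[
\|w-w^*\|_{\mathbf V_t}^2\le4+16M^2\cdot\frac{22}{\sigma'(1)}\cdot5d\iota\lesssim d .
\]
Together with $\omega_t(z_t)\le4M$, this yields $\omega_t(z_t)^2\lesssim d\min\{1,\|z_t\|^2_{\mathbf V_t^{-1}}\}$. The elliptical potential lemma \citep[Lemma 11]{abbasi}, for vectors of norm at most $2B$ and regularizer $W^{-2}$, states that
\[
\sum_{t\in\mathcal N}\min\{1,\|z_t\|^2_{\mathbf V_t^{-1}}\}\le2d\log(1+4M^2T/d).
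\]
Hence $\sum_{t\in\mathcal N}\omega_t(z_t)^2\lesssim d^2$.

For trajectory laws $\mu,\mu'$ put
\[
\Phi_t(\mu,\mu')=\E_{(\tau,\tau')\sim\mu\otimes\mu'}\big[\omega_t(\tau,\tau')^2\,\ind\{\tau,\tau'\text{ lie in the same level}\}\big].
\]
This is bilinear, symmetric and nonincreasing in $t$. Because of the archive duels, $\Phi_t(\mu_t,\nu_t)\le3\E_t[\omega_t(z_t)^2\ind\{t\in\mathcal N\}]$. Lemma~\ref{lem:sums} gives
\begin{equation}\label{eq:phi1}
\sum_t\Phi_t(\mu_t,\nu_t)\lesssim d^2 .
\end{equation}
It follows that, for every $t$,
\begin{equation}\label{eq:phi2}
\Phi_t(\nu_t,\nu_t)\le\frac2{t^2}\sum_{u=1}^t\sum_{v=1}^u\Phi_t(\mu_u,\mu_v)\le\frac2{t^2}\sum_{u=1}^tu\,\Phi_u(\mu_u,\nu_u)\lesssim\frac{d^2}t .
\end{equation}

\textbf{Averages of $e_t$.} Let $\mathcal J_t=\{j:n_t(j)\ge1\}$. For $j\in\mathcal J_t$ and any law $\mu$, we have $\E_\mu[e_t\ind_{\Gamma_j}]=\E_{\mu\otimes\nu_t}[\omega_t\ind_{\Gamma_j\times\Gamma_j}]/\nu_t(\Gamma_j)$. By Cauchy--Schwarz,
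\begin{equation}\label{eq:cs}
\E_\mu e_t\le4M\sum_{j\notin\mathcal J_t}\mu(\Gamma_j)+\Big(\Phi_t(\mu,\nu_t)\sum_{j\in\mathcal J_t}\frac{\mu(\Gamma_j)}{\nu_t(\Gamma_j)}\Big)^{1/2}.
\end{equation}
Let $q_t=\sum_{j\in\mathcal J_t}\mu_t(\Gamma_j)/n_t(j)$. For a fixed $j$, the first such ratio is at most $1$, and each later one is at most $\log(n_t(j)/n_{t-1}(j))$. So $\sum_tq_t\le L(1+\log T)\lesssim1$. We now treat the three laws that occur.

For $\mu=\mu_t$, each level has total mass less than $1$ over the rounds in which it is outside $\mathcal J_t$. By \eqref{eq:cs} and \eqref{eq:phi1},
\[
\sum_t\E_{\mu_t}e_t\le4ML+\sum_t\sqrt{t\,q_t\,\Phi_t(\mu_t,\nu_t)}\lesssim d\sqrt T .
\]
For $\mu=\nu_t$, \eqref{eq:cs} gives $\E_{\nu_t}e_t\le4ML/t+\sqrt{L\,\Phi_t(\nu_t,\nu_t)}$. By \eqref{eq:phi2}, $\sum_t\E_{\nu_t}e_t\lesssim d\sqrt T$.

For $\mu=\mu_{t-1}$ with $t\ge2$, we claim that $e_t\le e_{t-1}+4Mq_t$ pointwise. On a level outside $\mathcal J_{t-1}$ this holds because $e_{t-1}=4M$. For $j\in\mathcal J_{t-1}$, the law $\nu_t(\cdot\mid\Gamma_j)$ is a mixture that puts weight $1-\mu_t(\Gamma_j)/n_t(j)$ on $\nu_{t-1}(\cdot\mid\Gamma_j)$. Since $\omega_t\le\omega_{t-1}$, the claim follows. So this case reduces to the first one.

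Altogether $\sum_t\E_tE_t\lesssim d\sqrt T$. A second use of Lemma~\ref{lem:sums} finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:split}}

If $E_t>1/3$, take $\alpha_t=4M\le12ME_t$, $r_t=T^{-1/2}$ and $y=x_t$.

Otherwise let $\epsilon_t$ be the smallest radius that is at least $3E_t$, so that $\epsilon_t\le6E_t+1/T$. Let $j,j'$ be the levels of $\tau_t^1,\tau_t^2$. Since $E_t<4M$, both $n_t(j)$ and $n_t(j')$ lie in $[1,T]$. The \emph{type} of round $t$ is
\[
\big(j,\ j',\ \lfloor\log_2n_t(j)\rfloor,\ \lfloor\log_2n_t(j')\rfloor,\ \epsilon_t\big).
\]
There are at most $L^2(2+\log_2T)^3\lesssim1$ types. Let $c_t$ be the number of earlier rounds with the same type as $t$, and set
\[
\alpha_t=2\epsilon_t+1/T,\qquad r_t^2=54\iota/(c_t+1).
\]
Then $r_t^2\ge1/T$, and $\sum_t\alpha_t\lesssim d\sqrt T$ by Lemma~\ref{lem:level}. Summing a harmonic series within each type gives $\sum_tr_t^2\lesssim1$.

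\textbf{Rounds of one type share an anchor.} Fix a type with levels $j,j'$ and radius $\epsilon$. Let $m$ be its first round and $u$ any of its rounds. We have $m\nu_m\le u\nu_u$ pointwise and $n_u(j)\le2n_m(j)$. Therefore $\nu_m(\cdot\mid\Gamma_j)\le2\nu_u(\cdot\mid\Gamma_j)$. By the triangle inequality and $\omega_u\le\omega_m$,
\[
\omega_u(\tau_u^1,\tau_m^1)\le\E_{\tau'\sim\nu_m(\cdot\mid\Gamma_j)}\big[\omega_u(\tau_u^1,\tau')+\omega_m(\tau',\tau_m^1)\big]\le2e_u(\tau_u^1)+e_m(\tau_m^1).
\]
The same argument applies to the second trajectories. Adding the two bounds gives
\begin{equation}\label{eq:group}
\omega_u(z_u-z_m)\le2E_u+E_m\le\epsilon .
\end{equation}
So if $t$ has this type, all $c_t$ earlier rounds of the type belong to $G_t(m,\epsilon)$.

\textbf{Applying the anchored test.} Let $w\in\cC_t$ and $\gamma=\ip{w-w^*}{z_t}$. Define the shift
\[
\eta=\mathrm{sign}(\gamma)\,\lfloor T(|\gamma|-2\epsilon)_+\rfloor/T,
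\]
and let $y=x_t+\eta$. Then $y$ lies between $x_t$ and $\ip w{z_t}$, within $\alpha_t$ of the latter.

For $u\in G_t(m,\epsilon)$, both $w$ and $w^*$ lie in $\cC_t\subseteq\cC_u$. Using \eqref{eq:group} for round $t$,
\[
|\ip{w-w^*}{z_u}-\gamma|\le\omega_u(z_u-z_m)+\omega_t(z_t-z_m)\le2\epsilon .
\]
Thus $\eta$ lies between $0$ and $\ip{w-w^*}{z_u}$, and Lemma~\ref{lem:conf}(ii) applies whenever $c_t\ge1$. A round $u$ of the same type as $t$ has $|x_u-x_t|\le2$, because the levels agree. Lemma~\ref{lem:D}(iii) now gives $c_te^{-2}D(x_t,y)\le6\iota$. Also $D(x_t,y)\le|\eta|/2\le2M\le\iota$. Hence $(c_t+1)D(x_t,y)\le(6e^2+1)\iota\le54\iota$.\qed

\subsection{Proof of Lemma~\ref{lem:regret}}

We work on the event of Lemma~\ref{lem:level} and use Lemma~\ref{lem:sums} five more times.

\textbf{Step 1: self duels.} The point $y$ of Lemma~\ref{lem:split} has $|y-x_t|\le4M$. By Lemma~\ref{lem:D}(ii), $|y-x_t|\le4M\min\{1,r_t\sqrt{22/\sigma'(x_t)}\}$. Since $r_t\ge T^{-1/2}$,
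\[
\omega_t(z_t)\lesssim\alpha_t+r_t\sqrt{\min\{T,1/\sigma'(x_t)\}} .
\]
Let $\mathcal T$ be the set of rounds that use the self rule. Lemma~\ref{lem:sums} with $b=T$ gives
\[
\sum_{t\in\mathcal T}\min\{T,1/\sigma'(x_t)\}\le2\sum_t\kappa(\pi_t)+T\iota\lesssim\bar\kappa T .
\]
By Cauchy--Schwarz, $\sum_{t\in\mathcal T}\omega_t(z_t)\lesssim\Psi$. Now $\bar\omega_t=3\E_t[\omega_t(z_t)\ind\{t\in\mathcal T\}]$. Moreover $Y_t=\E_{\tau'\sim\mu_t}\omega_t(\tau',\tau_t^1)$ has $\E_tY_t=\bar\omega_t$. Two uses of Lemma~\ref{lem:sums} give
\begin{equation}\label{eq:self}
\sum_t\bar\omega_t\lesssim\Psi,\qquad\sum_tY_t\lesssim\Psi .
\end{equation}

\textbf{Step 2: duels with the previous policy.} For $t\ge2$ put
\[
\lambda_t=\log\max\{\kappa(\pi_t),\kappa(\pi_{t-1})\}\le\iota,\qquad K_t=\lambda_t+3 .
\]
Hold the first $t-1$ rounds fixed, draw a fresh pair $(\tau,\tau')\sim\mu_t\otimes\mu_{t-1}$, and let
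\[
X=f(\tau)-f(\tau'),\qquad\widetilde X=f_{w_t}(\tau)-f_{w_t}(\tau'),\qquad p_t=\E\big|[\widetilde X]_{K_t}-[X]_{K_t}\big| .
\]
By Lemmas~\ref{lem:split} and \ref{lem:D}(iv), the duel actually played satisfies
\[
\big|[\ip{w_t}{z_t}]_{K_t}-[x_t]_{K_t}\big|\lesssim\alpha_t+e^{K_t/2}r_t .
\]
The left side is at most $4M$, and its conditional mean is at least $p_t/3$. Also $\sum_{t\ge2}e^{K_t}\le2e^3\bar\kappa T$. Cauchy--Schwarz and Lemma~\ref{lem:sums} give
\begin{equation}\label{eq:prev}
\sum_{t\ge2}p_t\lesssim\Psi .
\end{equation}

\textbf{Step 3: optimism.} Let $g=f_{w_t}-f$. The definition of $\err_t$ gives $\Delta_t\le\E_{\mu_t}g-g(\tau^1_{t-1})+\err_t$. Since $\widetilde X-X=g(\tau)-g(\tau')$,
\[
X+\Delta_t-\widetilde X\le\err_t+\big(\E_{\mu_t}g-g(\tau)\big)+\big(g(\tau')-g(\tau_{t-1}^1)\big).
\]
Differences of $g$ are bounded by $\omega_t\le\omega_{t-1}$. Hence $\E(X+\Delta_t-\widetilde X)_+\le\err_t+\bar\omega_t+Y_{t-1}$. Clipping is nondecreasing and $1$-Lipschitz, so
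\begin{equation}\label{eq:clip}
\E\big([X+\Delta_t]_{K_t}-[X]_{K_t}\big)\le p_t+\bar\omega_t+Y_{t-1}+\err_t .
\end{equation}

We next bound the left side of \eqref{eq:clip} from below. We have $|x|\le\log(1/\sigma'(x))$, and $\log^2$ is concave on $[4,\infty)$. Jensen's inequality gives $2\Var_{\tau\sim\pi}f(\tau)\le\log^2\kappa(\pi)$ for every $\pi$. Thus $\Var X\le\lambda_t^2$, and so $\E|X-\E X|\le\lambda_t$. By Markov's inequality,
\[
\Pr\big(|X-\E X|\le\lambda_t+1\big)\ge\frac1{\lambda_t+1},\qquad\text{where }\E X=\Delta_{t-1}-\Delta_t .
\]
Call a round $t\ge2$ a \emph{jump} if $\Delta_{t-1}-\Delta_t>1$. Suppose $t\ge2$ is not a jump. On the displayed event, $X\le K_t-1$ and $X+\Delta_t\ge\Delta_{t-1}-\lambda_t-1\ge1-K_t$. The interval $[X,X+\Delta_t]$ then meets $[1-K_t,K_t-1]$, so its overlap with $[-K_t,K_t]$ has length at least $\min\{1,\Delta_t\}$. The integrand in \eqref{eq:clip} is exactly this overlap. Therefore
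\begin{equation}\label{eq:nojump}
\min\{1,\Delta_t\}\le(\iota+1)(p_t+\bar\omega_t+Y_{t-1}+\err_t)\qquad\text{if $t\ge2$ is not a jump}.
\end{equation}

\textbf{Step 4: jumps and opponents.} All $\Delta_t$ lie in $[0,2M]$. A maximal run of consecutive jumps therefore has length at most $2M$. It is preceded by a round $u$ that is not a jump and has $\Delta_u>1$. Charging the run to that round gives
\[
\sum_t\Delta_t\le2M\sum_t\min\{1,\Delta_t\}\le2M(1+2M)\sum_{t\text{ not a jump}}\min\{1,\Delta_t\}\lesssim\Psi+\sum_t\err_t .
\]
The last step uses \eqref{eq:self}, \eqref{eq:prev} and \eqref{eq:nojump}, and bounds the term $t=1$ by $1$.

Finally, $\E_t[J^*-J(\pi_t^2)]=\frac13(\Delta_t+\Delta_{t-1}+\frac1t\sum_{u=1}^t\Delta_u)$, with $\Delta_0=\Delta_1$. These means sum to at most $(2+\log T)\sum_t\Delta_t$. A last use of Lemma~\ref{lem:sums} bounds the regret of the second policy.\qed

\section{Appendix for Section~\ref{sec:unknown}}\label{app:unknown}

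\subsection{Proof of Lemma~\ref{lem:truth}}

There is nothing to prove if $H=1$. Otherwise, for each $(s,a)$, draw in advance an i.i.d.\ list of next states from $p=\PP(\cdot\mid s,a)$, and let the trajectories $\tau^1_t$ consume these lists in order. It suffices to check both conditions for the empirical law $\hat p$ of the first $N$ entries, for every $N\le HT$.

The method of types gives $\Pr(\KL(\hat p\|p)>x)\le(N+1)^Se^{-Nx}$ \citep[Theorem 11.2.1]{cover}, and $\hel^2\le\KL$. So \eqref{eq:hel} fails with probability at most $(N+1)^Se^{-2S\iota}\le e^{-\iota}$. A union bound over $(s,a,N)$ costs at most $\delta$.

Each vector $v=V_{\theta^*}(\tau_h,\cdot)$ is deterministic, with entries in $[-M,M]$. By Bernstein's inequality, \eqref{eq:bern} fails for it with probability at most $2e^{-H\iota}$. There are at most $H(SA)^H$ prefixes, and $2H^2T(SA)^He^{-H\iota}\le\delta$.\qed

\subsection{Proof of Lemma~\ref{lem:model}}

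Fix $t$ and let $k=\min\{S,H\}$. All expectations are over $\tau\sim\mu_t$, and $\E_h$ now denotes conditioning on the prefix $\tau_h$. Write $V,Q$ for the values of $\theta^*$, and $\widetilde V$ for $V_{\theta_t}$.

\textbf{One step.} For $1\le h<H$, let $p,\tilde p,\hat p$ be the rows of $\PP,P_t,\widehat\PP_t$ at $(s_h,a_h)$. Let $v=V(\tau_h,\cdot)$, $\tilde v=\widetilde V(\tau_h,\cdot)$ and $N_h=\max\{1,N_t(s_h,a_h)\}$. Define
\[
\xi_h=|\ip{\tilde p-p}{\tilde v}|,\qquad\gamma_h^2=\Var_p(v),\qquad\zeta_h^2=\Var_p(\tilde v-v).
\]
We claim that
\begin{equation}\label{eq:xi}
\xi_h\lesssim\gamma_h\sqrt{k/N_h}+\zeta_h\sqrt{S/N_h}+S/N_h .
\end{equation}
For an unvisited pair this follows from $\xi_h\le2M$. Otherwise \eqref{eq:hel} gives $\hel^2(\tilde p,p)\le8S\iota/N_h$, and we also have $\Var_p(\tilde v)\le(\gamma_h+\zeta_h)^2$. If $S\le H$, Lemma~\ref{lem:hel} gives \eqref{eq:xi} directly. If $H<S$, write
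\[
\xi_h\le|\ip{\tilde p-\hat p}{\tilde v}|+|\ip{\hat p-p}v|+|\ip{\hat p-p}{\tilde v-v}| .
\]
Bound the first term by \eqref{eq:bern} for $\theta_t$, using $\Var_{\tilde p}(\tilde v)\lesssim(\gamma_h+\zeta_h)^2+S/N_h$ from Lemma~\ref{lem:hel}. Bound the second by \eqref{eq:bern} for $\theta^*$, and the third by Lemma~\ref{lem:hel} and \eqref{eq:hel}. This proves \eqref{eq:xi}.

\textbf{Stopping.} Let $\vartheta$ be the first $h<H$ with $\sum_{i\le h}1/N_i>1$, and let $\vartheta=H$ if there is none. Then
\[
\Pr(\vartheta<H)\le\chi_t,\qquad\E\sum_{h<\vartheta}1/N_h\le\chi_t .
\]
Put $\Xi=\E\sum_{h<\vartheta}\xi_h$. For $h\in[H]$ let $\widetilde U_h=\widetilde V(\tau_{h-1},s_h)$. Since $\pi_t$ is greedy for $\theta_t$, we have $|\widetilde U_h-\E_h\widetilde U_{h+1}|=\xi_h$ and $\widetilde U_H=f_{w_t}(\tau)$. Since $\theta^*\in\Theta_t$, we have $J^*-f(\tau_{t-1}^1)\le J_{\theta_t}-f_{w_t}(\tau_{t-1}^1)$. Hence
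\begin{equation}\label{eq:errXi}
\err_t\le|J_{\theta_t}-\E f_{w_t}(\tau)|=|\E[\widetilde U_1-\widetilde U_H]|\le\Xi+2M\chi_t .
\end{equation}

\textbf{Variances.} Let $U_h=V(\tau_{h-1},s_h)$ and $\gap_h=U_h-Q(\tau_h)\ge0$. Then $U_h-\E_hU_{h+1}=\gap_h$ for $h<H$, and $U_H=f(\tau)+\gap_H$. Telescoping gives $\E\sum_{h\le H}\gap_h=\Delta_t$. By Lemma~\ref{lem:var},
\[
\E\sum_{h<\vartheta}\gamma_h^2\le M^2+2M\Delta_t\lesssim1 .
\]
Next let $g=f_{w_t}-f$ and $Z_h=\widetilde U_h-U_h-\E g(\tau)$. Then $|Z_h|\le4M$ and $|Z_h-\E_hZ_{h+1}|\le\xi_h+\gap_h$. Also $Z_H=g(\tau)-\E g(\tau)-\gap_H$. Since $w_t,w^*\in\cC_t$, this gives $\E|Z_H|\le\bar\omega_t+\Delta_t$. By Lemma~\ref{lem:var},
\[
\E\sum_{h<\vartheta}\zeta_h^2\le16M^2\chi_t+4M(\bar\omega_t+\Delta_t)+8M(\Xi+\Delta_t).
\]
Sum \eqref{eq:xi} over $h<\vartheta$, take expectations and apply Cauchy--Schwarz:
\[
\Xi\lesssim\sqrt{k\chi_t}+S\chi_t+\sqrt{S\chi_t(\chi_t+\bar\omega_t+\Delta_t+\Xi)} .
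\]
Solving for $\Xi$ and substituting into \eqref{eq:errXi} proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:unknown}}

Let $\hat\chi_t$ be the integrand in the definition of $\chi_t$, evaluated at $\tau_t^1$, so that $\E_t\hat\chi_t=\chi_t$. We use $\max\{1,N\}\ge(N+1)/2$ and $\min\{1,2x\}\le3\log(1+x)$ for $x\ge0$. These give
\[
\hat\chi_t\le\sum_{s,a}\min\Big\{1,\frac{N_{t+1}(s,a)-N_t(s,a)}{\max\{1,N_t(s,a)\}}\Big\}\le3\sum_{s,a}\log\frac{N_{t+1}(s,a)+1}{N_t(s,a)+1} .
\]
So $\sum_t\hat\chi_t\le3SA\log(1+HT)$. By Lemma~\ref{lem:sums}, $\sum_t\chi_t\lesssim SA$ with probability at least $1-\delta$.

Intersect this event with those of Lemmas~\ref{lem:regret} and \ref{lem:truth}. The intersection has probability at least $1-12\delta$, and on it $\theta^*\in\Theta_t$ for all $t$. We have $\sum_t\bar\omega_t\lesssim\Psi$ and $\sum_t\Delta_t\le2R_T$. Lemma~\ref{lem:model} and Cauchy--Schwarz give
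\[
R_T\lesssim\Psi+\sqrt{SA\min\{S,H\}T}+S^2A+\sqrt{S^2A(\Psi+R_T)} .
\]
Solving for $R_T$ completes the proof.\qed

\section{Appendix for Section~\ref{sec:lower}}\label{app:lower}

Rescaling $\phi$ and $w$ by reciprocal factors, we may assume $W=B=\sqrt M$. All the constructions use the following form of Assouad's method. In this appendix $\theta$ is a sign vector, and $\theta^i$ is $\theta$ with coordinate $i$ flipped.

\begin{lemma}\label{lem:assouad}
Consider instances indexed by $\theta\in\{\pm1\}^q$ that agree on everything the learner is told. Let $\Delta>0$, and let $u_1,\dots,u_q$ be maps from policies to $[-1,1]$ that do not depend on $\theta$. Suppose that in instance $\theta$ every policy satisfies $J^*-J(\pi)=\frac\Delta q\sum_i(1-\theta_iu_i(\pi))$. Suppose also that, for every $\theta$ and every pair of policies, the KL divergence between the laws of one round under $\theta$ and $\theta^i$, averaged over $i$, is at most $1/(2T)$. Then every learner has expected regret at least $\Delta T/2$ on some instance.
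\end{lemma}

\begin{proof}
Let $\PP_\theta$ be the law of the whole interaction, and let $\bar u_i=\frac1{2T}\sum_t(u_i(\pi_t^1)+u_i(\pi_t^2))$. By the chain rule, $\KL(\PP_\theta\|\PP_{\theta^i})$ is at most $1/2$ on average over $(\theta,i)$. Pairing $\theta$ with $\theta^i$ shows that the average of $\E_\theta[\theta_i\bar u_i]$ is at most the average total variation distance between $\PP_\theta$ and $\PP_{\theta^i}$. By the inequalities of Pinsker and Jensen, this is at most $1/2$.
\end{proof}

By Taylor's theorem applied to $\psi$, the KL divergence between Bernoulli laws with logits $x$ and $y$ is at most $\frac12(x-y)^2$ times the maximum of $\sigma'$ between $x$ and $y$.

\subsection{Proof of Theorem~\ref{thm:lower}(a) and Theorem~\ref{thm:shared}}

We treat a shared initial state that is uniform on $n$ states, for any $1\le n\le\min\{d-2,S\}$. For $n=1$ this coincides with the original protocol. Put
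\[
c=\sqrt{M-\tfrac12},\qquad p=\frac1{8c^2}\le\frac14,\qquad\eta=\frac15\min\Big\{\frac1{\sqrt n},\sqrt{\frac{\kappa n}T}\Big\}.
\]
One action, the \emph{gamble}, leads to state $1$ with probability $p$ and to state $2$ otherwise. Every other action leads to state $2$. A trajectory is \emph{safe} if $a_1$ is not the gamble. Otherwise it is a \emph{win} if $s_2=1$ and a \emph{loss} if $s_2=2$.

Work in $\R\times\R\times\R^n\subseteq\R^d$, and let $w^*=(c,\frac12,2\eta\theta)$ with $\theta\in\{\pm1\}^n$. For initial state $i$, the features and scores are as follows.
\begin{center}
\begin{tabular}{lccc}
&win&loss&safe\\\hline
feature&$(c,0,\frac12\mathbf e_i)$&$(-c,0,0)$&$(-c,\frac12,0)$\\
score&$c^2+\eta\theta_i$&$-c^2$&$-c^2+\frac14$
\end{tabular}
\end{center}
The features and $w^*$ all have squared norm at most $M$. In state $i$, gambling gains $p\eta\theta_i$ over playing safe. So the first condition of Lemma~\ref{lem:assouad} holds with $u_i(\pi)=2\Pr_\pi(a_1=\text{gamble}\mid s_1=i)-1$ and $\Delta=p\eta/2\ge\eta/(16M)$.

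Flipping $\theta_i$ affects a round only if the common initial state is $i$ and exactly one trajectory is a win. The logit then changes by $2\eta$, and its absolute value stays above $2M-3/2$. We have $\sigma'(x)\le e^{-|x|}$ and $\kappa\le1.3e^{2M}$. So the divergence of one round is at most
\[
\frac1n\cdot2\eta^2e^{3/2-2M}\le\frac{12\eta^2}{\kappa n}\le\frac1{2T}.
\]
Lemma~\ref{lem:assouad} gives regret at least $\frac1{160M}\min\{T/\sqrt n,\sqrt{\kappa nT}\}$. Both statements follow.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Let only one state be reachable. Since $2^d\le A^H$, there is a surjection $v$ from action sequences onto $\{\pm1\}^d$. Put $\phi(\tau)=\sqrt{M/d}\,v(\tau)$ and $w^*=\eta\theta/\sqrt{Md}$, where $\eta=\frac12\min\{1,d/\sqrt T\}$. The score is $\eta\ip\theta{v(\tau)}/d$.

Flipping one sign changes any logit by at most $4\eta/d$. The divergence of one round is therefore at most $2\eta^2/d^2\le1/(2T)$. Apply Lemma~\ref{lem:assouad} with $\Delta=\eta$ and $u_i(\pi)=\E_{\tau\sim\pi}v_i(\tau)$.\qed

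\subsection{Proof of Theorem~\ref{thm:lower}(c)}

Let $n=\lfloor S/4\rfloor$, $k=\lfloor\log_2(A-2)\rfloor$, $m=\min\{n,H-k-1\}$ and $q=n2^km$. The hypotheses give $q\ge SA\min\{S,H\}/256$. Put $\epsilon=\frac14\min\{1,\sqrt{q/T}\}$.

There are $2n$ context states $(c,b)\in[n]\times\{0,1\}$, and $\rho$ is uniform on them. There are $2m$ absorbing outcome states $(i,y)\in[m]\times\{\pm1\}$. Any other state is unreachable. We use $2^k$ \emph{exit} actions, labelled by $\{0,1\}^k$, and two \emph{writing} actions, labelled $\pm1$. From $(c,b)$, any action other than an exit keeps $c$ and redraws $b$ uniformly. The exit $a$ leads to $(i,y)$ with probability $(1+\epsilon y\theta_{c,a,i})/(2m)$.

A trajectory is \emph{valid} if $a_1,\dots,a_{k+m-1}$ are writing actions and $a_{k+m}$ is the exit labelled by the bits $b$ of $s_1,\dots,s_k$. Its \emph{word} is $v=(a_k,\dots,a_{k+m-1})\in\{\pm1\}^m$. A valid trajectory with $s_{k+m+1}=(i,y)$ has score $Myv_i$, and an invalid one has score $0$. This score does not depend on $\theta$. It is realized by $w^*=\sqrt M\mathbf e_1$ and features in $\{0,\pm\sqrt M\mathbf e_1\}$.

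Define
\[
u_{c,a,i}(\pi)=n2^k\,\E_{\tau\sim\pi}\big[v_i\ind\{\tau\text{ is valid with context $c$ and exit $a$}\}\big].
\]
The indicated event has probability at most $1/(n2^k)$. Both the event and the word are determined before any exit transition occurs. So $u_{c,a,i}$ lies in $[-1,1]$ and does not depend on $\theta$. We have $J(\pi)=\frac{M\epsilon}q\sum_{c,a,i}\theta_{c,a,i}u_{c,a,i}(\pi)$. The required exit $a$ is known by step $k$, so a policy can write $v=\theta_{c,a,\cdot}$. Hence $J^*=M\epsilon$.

Flipping $\theta_{c,a,i}$ changes only the law of the exit $a$ from context $c$. The divergence of that transition is $\frac\epsilon m\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2/m$. A round contains at most two exit transitions, and each involves $m$ coordinates. The average divergence of one round is thus at most $6\epsilon^2/q\le1/(2T)$. Lemma~\ref{lem:assouad} with $\Delta=M\epsilon$ gives regret at least $\frac M8\min\{T,\sqrt{qT}\}$.\qed

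\section{Miscellaneous Technical Lemmas}\label{app:misc}

The following facts are elementary or standard. We include short proofs.

\begin{lemma}\label{lem:D}
For all real $x,y,c$ and all $K\ge0$:
\begin{enumerate}
\item[(i)] $D$ is nonnegative and $\frac12$-Lipschitz in each argument. It does not decrease when the interval between its arguments is enlarged.
\item[(ii)] $D(x,y)\ge\sigma'(x)\min\{1,(y-x)^2\}/22$.
\item[(iii)] $D(x+c,y+c)\ge e^{-|c|}D(x,y)$.
\item[(iv)] $D(x,y)\ge e^{-K}\min\{1,([y]_K-[x]_K)^2\}/88$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $D$ is symmetric, and $\partial_yD=\frac12(\sigma(y)-\sigma(\frac{x+y}2))$. This gives (i). For $x\le y$,
\[
D(x,y)=\frac12\int_x^y\min\{u-x,y-u\}\,\sigma'(u)\,du .
\]
Since $|(\log\sigma')'|\le1$, this gives (iii). It also gives $D(x,y)\ge\sigma'(x)(y-x)^2/(8e)$ when $|y-x|\le1$, and (ii) then follows from (i). For (iv), if the clipped values differ, then both lie between $x$ and $y$. Apply (i), (ii) and $\sigma'(u)\ge e^{-|u|}/4$.
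\end{proof}

\begin{lemma}[{cf.\ \citealp{zhang06}}]\label{lem:lik}
Let each $y_u$ be determined before $o_u$ is drawn. With probability at least $1-\delta'$, for all $t$,
\[
\sum_{u<t}[\ell_u(y_u)-\ell_u(x_u)]\ge2\sum_{u<t}D(x_u,y_u)-2\log(1/\delta').
\]
\end{lemma}

\begin{proof}
The variable $\exp\big(D(x_u,y_u)-\frac12[\ell_u(y_u)-\ell_u(x_u)]\big)$ has conditional mean one. Apply Ville's inequality to the running product.
\end{proof}

\begin{lemma}\label{lem:sums}
Let $X_t\in[0,b]$ be determined by the first $t$ rounds. Each of the following holds with probability at least $1-\delta$:
\[
\sum_{t\le T}X_t\le2\sum_{t\le T}\E_tX_t+b\log\frac1\delta,\qquad\sum_{t\le T}\E_tX_t\le2\sum_{t\le T}X_t+2b\log\frac1\delta .
\]
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp(\sum_t(X_t-2\E_tX_t)/b)$ and $\exp(\sum_t(\frac12\E_tX_t-X_t)/b)$ have mean at most one. Apply Markov's inequality.
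\end{proof}

\begin{lemma}\label{lem:hel}
Let $p,q$ be distributions and let $v$ be a vector with $\max v-\min v\le r$. Then
\[
|\ip{q-p}v|\le2\hel(p,q)\sqrt{\Var_p(v)}+r\hel^2(p,q),\qquad\Var_q(v)\le2\Var_p(v)+2r^2\hel^2(p,q).
\]
\end{lemma}

\begin{proof}
Center $v$ under $p$, so that $|v|\le r$. Then use $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ with Cauchy--Schwarz for the first bound, and $q\le2p+2(\sqrt q-\sqrt p)^2$ for the second.
\end{proof}

\begin{lemma}\label{lem:var}
Let $Z_1,\dots,Z_H$ be adapted to a filtration with conditional expectations $\E_h$ and conditional variances $\Var_h$. Let $|Z_h|\le r$, and let $\vartheta\in[H]$ be a stopping time. Then
\[
\E\sum_{h<\vartheta}\Var_h(Z_{h+1})\le\E Z_\vartheta^2+2r\,\E\sum_{h<\vartheta}|Z_h-\E_hZ_{h+1}| .
\]
\end{lemma}

\begin{proof}
We have $\Var_h(Z_{h+1})\le\E_hZ_{h+1}^2-Z_h^2+2r|Z_h-\E_hZ_{h+1}|$. Multiply by $\ind\{h<\vartheta\}$, take expectations and telescope.
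\end{proof}

\end{document}
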